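\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\wh}{\widehat}

\title{A Coupling Proof of Efficiency in Adaptive Experiments with Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic normality and efficiency of AMRIV, the estimator of Oprescu, Cho and Kallus for experiments with an adaptively assigned instrument. The proof runs a second, non-adaptive experiment on the same units with the same random numbers. Two moment bounds show that the two estimates agree to first order, so the central limit theorem for i.i.d.\ variables suffices. The theorem also needs a correction. Its rate conditions were stated in probability, one round at a time, and we show that in this form it is false. We prove its full conclusion when the rates hold in mean, almost surely, or just on average over the rounds. Under the original hypotheses alone, we isolate the one term that can fail to vanish.
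\end{abstract}

\section{Introduction}

An adaptive experiment uses its early observations to decide how later units are randomized. When participants choose their own treatment, the experimenter randomizes an encouragement, which serves as an instrumental variable (IV). For this setting, Oprescu, Cho and Kallus~\cite{OCK} proposed the AMRIV estimator of the average treatment effect (ATE). Their main theorem \cite[Section~6.1]{OCK} says that AMRIV is asymptotically normal, with variance equal to the efficiency bound of the limiting assignment policy.

Their proof splits the estimator into a martingale and a remainder. The martingale is treated by a martingale central limit theorem (CLT), which calls for a limit of conditional variances and a Lindeberg condition. Neither is automatic, because the inverse assignment probabilities may grow without bound. The remainder then needs its own bias and variance analysis.

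We compare AMRIV directly with an average of bounded i.i.d.\ variables. Our contributions are as follows.
\begin{itemize}
\item We give an \textbf{elementary proof} of asymptotic normality (Theorem~\ref{thm:main}). It bounds the first two conditional moments of a single difference, and uses neither a martingale CLT nor a Lindeberg condition. It also yields an i.i.d.\ expansion, and the nuisance estimates no longer have to converge faster than the truncation level grows.
\item We show that \textbf{the original statement needs a correction}. If its rates hold only in probability at each round, the normalized error can diverge or have the wrong limiting variance (Proposition~\ref{prop:counter}). We therefore do not prove that literal statement. Theorem~\ref{thm:main} asks for the same policy and product rates on average over the rounds.
\item We show that \textbf{the simpler argument loses no generality} (Theorem~\ref{thm:orig}). It proves the original statement with the rates read in mean or almost surely, and it applies whenever the averaging steps of the original proof are valid.
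\end{itemize}
Coupling to a non-adaptive design is a known device for experiments with a fixed number of batches. What we add is that it gives a short proof when the policy changes every round and assignment probabilities may approach zero.

\section{Related Work}

\textbf{Martingale Proofs for Adaptive Experiments.}
The proof in \cite{OCK} follows those of Kato et al.~\cite{Kato} and Cook et al.~\cite{Cook} for directly assigned treatments. All three verify the conditions of a martingale CLT. More recent work, such as \cite{Sengupta,Saco}, also uses martingale limit theory, and reaches designs with no limiting policy. Those designs lie outside the theorem considered here. The AMRIV score is due to Wang and Tchetgen Tchetgen~\cite{WT}. The formulas for its variance and conditional bias appear in \cite{OCK}, and we derive them again below.

\textbf{Reduction to Independent Sampling.}
Melfi and Page~\cite{MP} transferred limit theorems from i.i.d.\ sampling to adaptive allocation. Two later papers are closest to our argument. Li and Owen~\cite{LO}, extending Hahn et al.~\cite{HHK}, generate assignments by thresholding uniform variables and compare their estimator with an oracle from the limiting non-adaptive experiment. Kluger and Bates~\cite{KB} replace dependent sampling weights by nearby independent ones and apply the classical CLT. Both papers fix the number of batches and keep the probabilities away from zero and one.

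\textbf{Averages of Random Errors.}
Bibaut, Luedtke and van der Laan~\cite{BLV} showed that a rate in probability need not pass to Ces\`aro means, whereas a rate in mean or an almost sure rate does. Our counterexamples place their rare-event construction inside an IV experiment. Imposing the rate on the accumulated remainder is familiar from online estimation \cite{LV}.

\section{Background and Setup}

We work in the model of \cite{OCK}. The units
$W_t=(X_t,A_t(0),A_t(1),Y_t(0),Y_t(1))$
are i.i.d., and each is independent of all earlier rounds. Here $X_t$ is a covariate vector, $A_t(z)\in\{0,1\}$ is the treatment taken under instrument value $z\in\{0,1\}$, and $Y_t(a)$ is the outcome under treatment $a$. In round $t$ the experimenter sees $X_t$, draws $Z_t$, and records $A_t=A_t(Z_t)$ and $Y_t=Y_t(A_t)$. The target is $\tau=\EE[Y(1)-Y(0)]$.

The policy $\pi_t(\cdot)$ and the truncation level $k_t\in[2,\infty)$ are determined by the earlier rounds, and $1/k_t\le\pi_t\le1-1/k_t$. For $z\in\{0,1\}$, put
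\[
\mu^Y(z,X)=\EE[Y(A(z))\mid X],\qquad \mu^A(z,X)=\EE[A(z)\mid X].
\]
Let $\delta^Y=\mu^Y(1,\cdot)-\mu^Y(0,\cdot)$, $\delta^A=\mu^A(1,\cdot)-\mu^A(0,\cdot)$, and $\delta=\delta^Y/\delta^A$.

\begin{assum}[Valid Instrument]\label{as:iv}
Potential outcomes depend on the treatment alone. Given $W_t$ and all earlier rounds, $Z_t\sim\mathrm{Bern}(\pi_t(X_t))$. Moreover, $\delta^A(X)\ne0$ almost surely.
\end{assum}

\begin{assum}[Unconfounded Compliance]\label{as:comp}
Given $X$, the variables $Y(1)-Y(0)$ and $A(1)-A(0)$ are independent.
\end{assum}

Since $Y(A(1))-Y(A(0))=(A(1)-A(0))(Y(1)-Y(0))$, these assumptions give
\begin{equation}\label{eq:id}
\delta(X)=\EE[Y(1)-Y(0)\mid X],\qquad \tau=\EE[\delta(X)].
\end{equation}

Collect the nuisance functions in $\eta=(\mu^Y(0,\cdot),\mu^A(0,\cdot),\delta,\delta^A)$. For $O=(X,Z,A,Y)$, define the score
\[
\phi(O;\pi,\eta)=\delta(X)+\left(\frac{Z}{\pi(X)}-\frac{1-Z}{1-\pi(X)}\right)
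\frac{Y-\mu^Y(0,X)-(A-\mu^A(0,X))\delta(X)}{\delta^A(X)}.
\]
Let $\wh\eta_t$ consist of estimates $\wh f_{t-1}$ of the four functions $f\in\eta$, computed before round $t$. The AMRIV estimator is
\[
\wh\tau_T=\frac1T\sum_{t=1}^T\phi_t,\qquad \phi_t=\phi(O_t;\pi_t,\wh\eta_t).
\]
A fixed number of burn-in rounds contributes $o_p(1)$ to $\sqrt T\,\wh\tau_T$, so we ignore them.

\begin{assum}[Boundedness]\label{as:bdd}
One constant $C$ bounds $|Y(0)|$, $|Y(1)|$, $|\wh\mu^Y_t(0,x)|$, $|\wh\mu^A_t(0,x)|$, $|\wh\delta_t(x)|$ and $1/|\wh\delta^A_t(x)|$ for every $t$ and $x$.
\end{assum}

With $\sigma^2(z,X)=\mathrm{Var}(Y(A(z))-A(z)\delta(X)\mid X)$, set
\[
\Veff(\pi)=\EE\left[(\delta(X)-\tau)^2+\frac1{\delta^A(X)^2}\left(\frac{\sigma^2(1,X)}{\pi(X)}+\frac{\sigma^2(0,X)}{1-\pi(X)}\right)\right].
\]
For i.i.d.\ data collected under $\pi$, the efficient influence function of $\EE[\delta(X)]$ is $\phi(O;\pi,\eta)-\tau$ \cite[Theorem~5]{WT}. We use this fact only to call its variance, which we show to be $\Veff(\pi)$, the efficiency bound. For $a,b\ge0$ we have $a^2/p+b^2/(1-p)\ge(a+b)^2$, with equality at $p=a/(a+b)$. Hence the bound is smallest at $\pi^*=\sigma(1,\cdot)/(\sigma(0,\cdot)+\sigma(1,\cdot))$.

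\textbf{Notation.}
The norm $\|\cdot\|_2$ integrates over a fresh $X$, so the norm of an estimation error is a random variable, which we take to be finite. Throughout, $\pi$ is a nonrandom policy with values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. We write
\[
q_t=k_t\|\pi_t-\pi\|_2,\qquad
r_t=\|\wh\delta_{t-1}-\delta\|_2\,\|\wh\delta^A_{t-1}-\delta^A\|_2,\qquad
\rho_t=q_t+\sqrt t\,r_t.
\]
Sums over $t$ run from $1$ to $T$. The constant $K$ depends only on $C$ and $\epsilon$, and may change from line to line.

\section{Coupling with a Non-Adaptive Experiment}\label{sec:coupling}

Take i.i.d.\ uniform variables $\xi_t$ on $(0,1)$, independent of the units, and set
\[
Z_t=\II\{\xi_t\le\pi_t(X_t)\},\qquad Z_t^\circ=\II\{\xi_t\le\pi(X_t)\}.
\]
Generating $Z_t$ in this way leaves the law of the data unchanged, so we work on this probability space. Let $O_t^\circ$ be the observation that unit $t$ would produce under $Z_t^\circ$, and define the \emph{oracle score} $\phi_t^\circ=\phi(O_t^\circ;\pi,\eta)$. It is a fixed function of $(W_t,\xi_t)$, so the oracle scores are i.i.d.

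To compare the two scores, introduce the weights and residuals
\begin{gather*}
w_1(p)=\frac{\II\{\xi_t\le p\}}{p},\qquad w_0(p)=\frac{\II\{\xi_t>p\}}{1-p},\\
R_z=\frac{Y_t(A_t(z))-\mu^Y(0,X_t)-(A_t(z)-\mu^A(0,X_t))\delta(X_t)}{\delta^A(X_t)}.
\end{gather*}
Let $\wh R_z$ be the same residual with $\wh\eta_t$ in place of $\eta$. Dropping the argument $X_t$ and the time index of the estimates, we have
\begin{equation}\label{eq:scores}
\phi_t=\wh\delta+w_1(\pi_t)\wh R_1-w_0(\pi_t)\wh R_0,\qquad
\phi_t^\circ=\delta+w_1(\pi)R_1-w_0(\pi)R_0.
\end{equation}
Each weight has mean one. For fixed $p,p'\in(0,1)$, expanding the square gives
\begin{equation}\label{eq:weights}
\EE\big[(w_1(p)-w_1(p'))^2\big]=\frac1p+\frac1{p'}-\frac{2\min(p,p')}{pp'}=\frac{|p-p'|}{pp'}.
\end{equation}
The same identity holds for $w_0$, with denominator $(1-p)(1-p')$. This identity will account for the whole effect of adapting the policy.

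\section{Theoretical Guarantees}

We first state the limit theorem and then relate it to the hypotheses of \cite{OCK}.

\subsection{Asymptotic Normality and Efficiency}

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Let Assumptions~\ref{as:iv}--\ref{as:bdd} hold, let $\|\wh f_{t-1}-f\|_2=o_p(1)$ for each $f\in\eta$, and suppose that
\begin{equation}\label{eq:avg}
\frac1T\sum_t q_t=o_p(1),\qquad \frac1{\sqrt T}\sum_t r_t=o_p(1).
\end{equation}
Then
\begin{equation}\label{eq:clt}
\sqrt T(\wh\tau_T-\tau)=\frac1{\sqrt T}\sum_t(\phi_t^\circ-\tau)+o_p(1)\ \overset{d}{\longrightarrow}\ \Ncal(0,\Veff(\pi)).
\end{equation}
When $\pi=\pi^*$, the estimator therefore attains the smallest efficiency bound over all policies.
\end{theorem}

The proof, in Appendix~\ref{app:main}, looks only at $D_t=\phi_t-\phi_t^\circ$. Given the past, its mean is at most $Cr_t$ in absolute value. By \eqref{eq:weights}, its second moment is at most a constant times the sum of $q_t$ and the squared nuisance error. Chebyshev's inequality then shows that $\sum_tD_t=o_p(\sqrt T)$.

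\subsection{Guarantees under the Original Hypotheses}

In \cite{OCK}, the normal limit in \eqref{eq:clt} is asserted under Assumptions~\ref{as:iv}--\ref{as:bdd} and
\begin{equation}\label{eq:H}
k_t\|\wh f_{t-1}-f\|_2=o_p(1)\ \ (f\in\eta),\qquad q_t=o_p(1),\qquad r_t=o_p(t^{-1/2}).\tag{H}
\end{equation}
The last two conditions say that $\rho_t=o_p(1)$. Write $\EE_{t-1}$ for expectation given the earlier rounds. The proof in \cite{OCK} sets $z_t=\phi(O_t;\pi_t,\eta)-\tau$ and $m_t=\phi_t-\tau-z_t$, and passes from bounds on single rounds to the three limits
\begin{equation}\label{eq:three}
\frac1T\sum_t\EE_{t-1}z_t^2\overset{p}{\to}\Veff(\pi),\qquad
\frac1{\sqrt T}\sum_t\EE_{t-1}m_t\overset{p}{\to}0,\qquad
\frac1T\sum_t\EE_{t-1}m_t^2\overset{p}{\to}0.
\end{equation}
Condition \eqref{eq:H} does not justify this passage. The next result says what does follow from it.

\begin{theorem}[The Original Hypotheses]\label{thm:orig}
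Let Assumptions~\ref{as:iv}--\ref{as:bdd} and \eqref{eq:H} hold.
\begin{enumerate}
\item[(a)] If $\EE\rho_t\to0$, or if $\sup_t\rho_t<\infty$ almost surely, then \eqref{eq:clt} holds.
\item[(b)] If the limits \eqref{eq:three} hold, then \eqref{eq:clt} holds.
\item[(c)] With no further assumption, only $o_p(T)$ of the first $T$ rounds have $\rho_t>1$, and
\[
\sqrt T(\wh\tau_T-\tau)=\frac1{\sqrt T}\sum_t(\phi_t^\circ-\tau)+\frac1{\sqrt T}\sum_t\II\{\rho_t>1\}(\phi_t-\tau)+o_p(1).
\]
The first term on the right converges in law to $\Ncal(0,\Veff(\pi))$. The expansion in \eqref{eq:clt} holds if and only if the second term is $o_p(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:orig}. Part (a) contains the theorem of \cite{OCK} with its rates read in mean or almost surely. One could also read the norms in \eqref{eq:H} as integrating over the training data, with $k_t$ nonrandom. Then $\EE\rho_t\to0$ by Cauchy--Schwarz, and (a) gives the original statement exactly as written. Part (b) shows that any other condition which repairs the averaging steps of the original proof also suffices for ours.

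\section{Counterexamples}

Neither half of \eqref{eq:avg} can be replaced by its counterpart in \eqref{eq:H}.

\begin{proposition}[Rates in Probability Do Not Suffice]\label{prop:counter}
There are two experiments that satisfy Assumptions~\ref{as:iv}--\ref{as:bdd} and \eqref{eq:H}, with $\pi=\pi^*=1/2$ and $\Veff(\pi)=4$, such that:
\begin{enumerate}
\item[(a)] in the first, $q_t=0$ for all $t$, but $\sqrt T(\wh\tau_T-\tau)\to+\infty$ in probability;
\item[(b)] in the second, $\wh\eta_t=\eta$ for all $t$, but $\sqrt T(\wh\tau_T-\tau)\overset{d}{\to}\Ncal(0,6)$.
\end{enumerate}
\end{proposition}

Both are constructed in Appendix~\ref{app:counter}. The learners are exact in round $t$ except on an event of probability $t^{-1/4}$. Condition \eqref{eq:H} places no restriction on such events, yet about $T^{3/4}$ of them occur. The second limit in \eqref{eq:three} fails in (a), and the first fails in (b).

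\section{Conclusion}

To first order, AMRIV equals the oracle estimator of a non-adaptive experiment run on the same units. Its normal limit and its efficiency thus come from the i.i.d.\ CLT. The comparison depends on the errors accumulated over the experiment, which rates in probability for single rounds do not control. Like the original theorem, our argument is limited to designs with a nonrandom limiting policy.

\begin{thebibliography}{99}

\bibitem{BLV} A.~F. Bibaut, A.~Luedtke, and M.~J. van der Laan. Sufficient and insufficient conditions for the stochastic convergence of Ces\`aro means. arXiv:2009.05974, 2020.

\bibitem{Cook} T.~Cook, A.~Mishler, and A.~Ramdas. Semiparametric efficient inference in adaptive experiments. In \emph{Causal Learning and Reasoning}, 2024. arXiv:2311.18274.

\bibitem{HHK} J.~Hahn, K.~Hirano, and D.~Karlan. Adaptive experimental design using the propensity score. \emph{Journal of Business \& Economic Statistics}, 29(1):96--108, 2011.

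\bibitem{Kato} M.~Kato, T.~Ishihara, J.~Honda, and Y.~Narita. Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308, 2020.

\bibitem{KB} D.~M. Kluger and S.~Bates. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.

\bibitem{Lenglart} E.~Lenglart. Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B}, 13(2):171--179, 1977.

\bibitem{LO} H.~H. Li and A.~B. Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297, 2023.

\bibitem{LV} A.~R. Luedtke and M.~J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44(2):713--742, 2016.

\bibitem{MP} V.~F. Melfi and C.~Page. Estimation after adaptive allocation. \emph{Journal of Statistical Planning and Inference}, 87(2):353--363, 2000.

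\bibitem{OCK} M.~Oprescu, B.~M. Cho, and N.~Kallus. Efficient adaptive experimentation with noncompliance. In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2505.17468.

\bibitem{Saco} G.~Saco. Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559, 2026.

\bibitem{Sengupta} S.~Sengupta, K.~Khamaru, S.~Ghosh, and T.~Dasgupta. Design stability in adaptive experiments: Implications for treatment effect estimation. arXiv:2510.22351, 2025.

\bibitem{WT} L.~Wang and E.~Tchetgen Tchetgen. Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 80(3):531--550, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

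Let $\Fcal_t$ be generated by $(W_s,\xi_s)_{s\le t}$ and any independent randomness used by the learners, so that $\EE_{t-1}=\EE[\,\cdot\mid\Fcal_{t-1}]$. The following standard fact is a case of Lenglart's inequality \cite{Lenglart}.

\begin{lemma}\label{lem:small}
Let $D_t$ be integrable and $\Fcal_t$-measurable. If $\sum_t\EE_{t-1}D_t=o_p(\sqrt T)$ and $\sum_t\EE_{t-1}D_t^2=o_p(T)$, then $\sum_tD_t=o_p(\sqrt T)$.
\end{lemma}

\begin{proof}
Fix $a,x>0$, and put $v_t=\EE_{t-1}D_t^2$ and $I_t=\II\{v_1+\dots+v_t\le aT\}$. Since $I_t$ is $\Fcal_{t-1}$-measurable, the variables $I_t(D_t-\EE_{t-1}D_t)$ are orthogonal, and their sum has second moment at most $\EE\sum_tI_tv_t\le aT$. By Chebyshev's inequality,
\[
\PP\Big(\Big|\sum_t(D_t-\EE_{t-1}D_t)\Big|>x\sqrt T\Big)\le\frac a{x^2}+\PP\Big(\sum_tv_t>aT\Big).
\]
Let $T\to\infty$ and then $a\to0$.
\end{proof}

The true nuisances are bounded: $|\mu^Y|\le C$, $|\mu^A|\le1$, and $|\delta|\le2C$ by \eqref{eq:id}. Also $|\delta^A|\ge1/C$ almost everywhere, because the nonrandom function $(1/C-|\delta^A|)_+$ is at most $|\wh\delta^A_{t-1}-\delta^A|$, whose norm is $o_p(1)$. In particular, $|1/\wh\delta^A-1/\delta^A|\le C^2|\wh\delta^A-\delta^A|$.

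Let $e_t(x)$ be the Euclidean distance between the vector $(\mu^Y(0,x),\mu^A(0,x),\delta(x),1/\delta^A(x))$ and its estimate in round $t$. Then $\|e_t\|_2$ is bounded and $o_p(1)$, so $\EE\|e_t\|_2^2\to0$. Hence
\begin{equation}\label{eq:e}
\sum_t\|e_t\|_2^2=o_p(T).
\end{equation}
The residual $R_z$ is a polynomial in these four bounded coordinates, with bounded coefficients. Therefore
\begin{equation}\label{eq:lip}
|R_z|,\,|\wh R_z|\le K,\qquad |\wh R_z-R_z|\le Ke_t(X_t).
\end{equation}
Finally, the baseline terms cancel in $\wh R_1-\wh R_0$, which gives
\begin{equation}\label{eq:contrast}
\EE[\wh R_1-\wh R_0\mid X_t,\Fcal_{t-1}]=\frac{\delta^Y-\delta^A\wh\delta}{\wh\delta^A}=\frac{\delta^A}{\wh\delta^A}(\delta-\wh\delta).
\end{equation}

\subsection{The oracle scores satisfy the i.i.d.\ CLT}\label{app:oracle}

We have $\EE[R_0\mid X_t]=0$ by definition, and then $\EE[R_1\mid X_t]=0$ by \eqref{eq:contrast} at the true nuisances. Thus $\EE[R_z^2\mid X_t]=\sigma^2(z,X_t)/\delta^A(X_t)^2$. The variable $\xi_t$ is independent of $W_t$, and $w_0(\pi)w_1(\pi)=0$. So the three terms of
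\[
\phi_t^\circ-\tau=(\delta-\tau)+w_1(\pi)R_1-w_0(\pi)R_0
\]
are centered and orthogonal. Since $\EE[w_1(p)^2]=1/p$ and $\EE[w_0(p)^2]=1/(1-p)$, their variances add up to $\Veff(\pi)$. The oracle scores are bounded and i.i.d., so
$T^{-1/2}\sum_t(\phi_t^\circ-\tau)\overset{d}{\to}\Ncal(0,\Veff(\pi))$.

\subsection{The difference of the scores is negligible}

Let $D_t=\phi_t-\phi_t^\circ$. Integrating over $\xi_t$ replaces each weight in \eqref{eq:scores} by one. So $D_t$ is integrable by \eqref{eq:lip}, and \eqref{eq:contrast} and Cauchy--Schwarz give
\begin{equation}\label{eq:m1}
|\EE_{t-1}D_t|=\left|\EE_{t-1}\frac{(\wh\delta-\delta)(\wh\delta^A-\delta^A)}{\wh\delta^A}\right|\le Cr_t.
\end{equation}
For the second moment, write
\[
w_z(\pi_t)\wh R_z-w_z(\pi)R_z=\big(w_z(\pi_t)-w_z(\pi)\big)\wh R_z+w_z(\pi)(\wh R_z-R_z).
\]
By \eqref{eq:lip} and $w_z(\pi)\le1/\epsilon$,
\[
D_t^2\le K\sum_{z=0}^1\big(w_z(\pi_t)-w_z(\pi)\big)^2+Ke_t(X_t)^2.
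\]
By \eqref{eq:weights}, each square in the sum integrates over $\xi_t$ to at most $k_t|\pi_t-\pi|/\epsilon$. Integrating over $X_t$ as well,
\begin{equation}\label{eq:m2}
\EE_{t-1}D_t^2\le K\big(q_t+\|e_t\|_2^2\big).
\end{equation}
Summing \eqref{eq:m1} and \eqref{eq:m2}, and using \eqref{eq:avg} and \eqref{eq:e}, we obtain the hypotheses of Lemma~\ref{lem:small}. Hence $\sum_tD_t=o_p(\sqrt T)$, and \eqref{eq:clt} follows from Appendix~\ref{app:oracle}. \qed

\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}

Since $k_t\ge2$, condition \eqref{eq:H} makes the nuisance estimates consistent. Appendix~\ref{app:main} used \eqref{eq:avg} only in its final summation, so everything before that step remains available. For finite $u_t\ge0$, Markov's inequality gives
\begin{equation}\label{eq:ces}
\EE u_t\to0\quad\Longrightarrow\quad \sum_tu_t=o_p(T)\ \text{ and }\ \sum_tt^{-1/2}u_t=o_p(\sqrt T).
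\end{equation}
This applies in particular when $u_t$ is bounded by a constant and is $o_p(1)$.

\textbf{Part (a).}
If $\EE\rho_t\to0$, then \eqref{eq:ces} gives \eqref{eq:avg}. If instead $\sup_t\rho_t<\infty$ almost surely, apply \eqref{eq:ces} to $u_t=\min(\rho_t,M)$. This sequence equals $(\rho_t)$ on the event $\{\sup_t\rho_t\le M\}$, whose probability tends to one as $M\to\infty$. So \eqref{eq:avg} holds again, and Theorem~\ref{thm:main} applies.

\textbf{Part (b).}
Put $\psi_t=\phi_t^\circ-\tau$ and $d_t=z_t-\psi_t$, so that $D_t=d_t+m_t$. The bounds \eqref{eq:m1} and \eqref{eq:m2}, taken at the true nuisances, give $\EE_{t-1}d_t=0$ and $\EE_{t-1}d_t^2\le Kq_t$. Also $\EE_{t-1}|d_t|\le K$, because the weights have mean one. Thus $u_t=\EE_{t-1}|d_t|$ is bounded and $o_p(1)$. As $|\psi_t|\le K$, the identity $d_t^2=z_t^2-\psi_t^2-2\psi_td_t$ yields
\[
\EE_{t-1}d_t^2\le\EE_{t-1}z_t^2-\Veff(\pi)+Ku_t.
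\]
By \eqref{eq:ces} and the first limit in \eqref{eq:three}, $\sum_t\EE_{t-1}d_t^2=o_p(T)$. The other two limits now show that $D_t=d_t+m_t$ satisfies the hypotheses of Lemma~\ref{lem:small}.

\textbf{Part (c).}
Let $u_t=\min(\rho_t,1)$, which is bounded and $o_p(1)$. The number of rounds with $\rho_t>1$ is at most $\sum_tu_t=o_p(T)$. Define
\[
D_t'=\II\{\rho_t\le1\}(\phi_t-\tau)-\psi_t=\II\{\rho_t\le1\}D_t-\II\{\rho_t>1\}\psi_t.
\]
Because $\rho_t$ is $\Fcal_{t-1}$-measurable, \eqref{eq:m1} and \eqref{eq:m2} give
\[
|\EE_{t-1}D_t'|\le Ct^{-1/2}u_t,\qquad \EE_{t-1}(D_t')^2\le K\big(u_t+\|e_t\|_2^2\big).
\]
By \eqref{eq:e}, \eqref{eq:ces} and Lemma~\ref{lem:small}, $\sum_tD_t'=o_p(\sqrt T)$. This is the claimed expansion. The limit of its first term is given in Appendix~\ref{app:oracle}. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $X_t$ be uniform on $(0,1)$, let $A_t(z)=z$, and let $Y_t(0)=Y_t(1)=S_t$, a fair random sign independent of $X_t$. Then
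\[
\mu^Y(0,\cdot)=\mu^A(0,\cdot)=\delta=0,\qquad \delta^A=\sigma^2(0,\cdot)=\sigma^2(1,\cdot)=1,
\]
so $\tau=0$, $\pi^*=1/2$ and $\Veff(\pi^*)=4$. Take $k_t=2t^{1/4}$. Let $B_1=\emptyset$, and let $B_t=\{X_{t-1}\le t^{-1/4}\}$ for $t\ge2$.

Outside $B_t$, both experiments use $\pi_t=1/2$ and $\wh\eta_t=\eta$. Every error in \eqref{eq:H} is then zero with probability tending to one, so \eqref{eq:H} holds. With the choices below, Assumptions~\ref{as:iv}--\ref{as:bdd} hold with $C=2$. Each $\phi_t$ is a function of $(X_{t-1},\xi_t,S_t)$, so the scores are independent.

\textbf{Part (a).}
On $B_t$, set $\wh\delta_{t-1}=-1$ and $\wh\delta^A_{t-1}=1/2$, and change nothing else. The score is $4(2Z_t-1)S_t+4Z_t-1$ on $B_t$, and $2(2Z_t-1)S_t$ otherwise. Hence $|\phi_t|\le7$, and $\EE\phi_t=t^{-1/4}$ for $t\ge2$. So $\sqrt T\,\wh\tau_T$ has mean asymptotic to $\frac43T^{1/4}$ and variance at most $49$. It therefore tends to $+\infty$ in probability.

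\textbf{Part (b).}
On $B_t$, set $\pi_t=1/k_t$, and change nothing else. The scores are centered, and for $t\ge2$,
\[
\EE\phi_t^2=4(1-t^{-1/4})+t^{-1/4}\left(k_t+\frac{k_t}{k_t-1}\right)\longrightarrow6.
\]
Since $\max_{t\le T}|\phi_t|\le2T^{1/4}=o(\sqrt T)$, the Lindeberg--Feller theorem for independent variables gives $\sqrt T\,\wh\tau_T\overset{d}{\to}\Ncal(0,6)$.

Both policies have the plug-in form $\wh\sigma(1,\cdot)/(\wh\sigma(0,\cdot)+\wh\sigma(1,\cdot))$ used in \cite{OCK}. Take $\wh\sigma\equiv1$, except that $\wh\sigma(1,\cdot)=1/(k_t-1)$ on $B_t$ in part (b). \qed

\end{document}
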